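# The Cost of Privately Generating Association Rules from Horizontally Partitioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—When support counts must stay secret, turning frequent itemsets into association rules is itself a secure computation. The method of Kantarcioglu and Clifton makes one threshold test per candidate rule, and $L$ frequent itemsets can have about $L^{1.585}$ candidate rules. We prove that, with three or more sites, this exponent is optimal among private protocols that consist of publicly chosen threshold tests with announced outcomes and have error at most $L^{-2}$. We then reach exponent one by leaving that class. For databases of size polynomial in $L$, any $N\ge4$ semihonest, noncolluding sites can generate all rules with perfect privacy using $O(NL\log L)+L^{1+o(1)}$ bits. If one-way functions exist, three sites achieve nearly linear communication with computational privacy. Every protocol on point-to-point channels, private or not, needs $\Omega(NL\log L)$ bits. Both lower bounds are worst-case bounds, valid for any fixed confidence threshold and any small enough fixed support threshold. Against semihonest coalitions we obtain exponent $1.17$, given an honest majority or oblivious transfer.

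**Index Terms**—Data mining, privacy, secure multiparty computation, communication complexity.

## 1 Introduction

Association rule mining has two stages: finding the frequent itemsets and deriving rules from them. Distributed algorithms usually concentrate on the first. Once the support counts are public, every site can carry out the second alone.

Kantarcioglu and Clifton [1] ask for more privacy than this. Their sites learn which itemsets and rules pass the thresholds, but not the counts. A rule $X\Rightarrow Z\setminus X$ has confidence at least $c$ exactly when

$$\sum_{i=1}^{N}\big(Z.sup_i-c\cdot X.sup_i\big)\ge 0,$$

where $X.sup_i$ is the support count of $X$ at site $i$. They evaluate this inequality securely for each rule and announce the outcome [1, Section 3.3].

Their cost analysis covers only the first stage, yet the second can be far more expensive. Suppose several hospitals find that 20 procedures frequently occur together. This one pattern contains about a million frequent itemsets and about 3.5 billion candidate rules. In general, $L$ frequent itemsets can have about $L^{\log 3}\approx L^{1.585}$ candidate rules. (Logarithms are to base 2.)

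This paper asks whether private mining must pay for each rule or only for each itemset. For databases of size polynomial in $L$, we prove the following.

1. **Announced tests must pay for each rule.** With $N\ge3$ sites, a private protocol made of publicly chosen threshold tests, with error at most $L^{-2}$, needs $\Omega(L^{\log3}/\log L)$ tests. The tests may be adaptive and may add arbitrary functions of the local databases. Without privacy, $O(L\log L)$ tests suffice.
2. **Other protocols need only pay for each itemset.** For $N\ge4$ semihonest, noncolluding sites, $O(NL\log L)+L^{1+o(1)}$ bits suffice, with perfect privacy and no computational assumption. For $N\ge3$, one-way functions give $O(NL\log L)+L\cdot\mathrm{poly}(\lambda,\log L)$ bits, where $\lambda$ is the security parameter.
3. **This is nearly optimal.** Any protocol for $N\ge3$ sites on point-to-point channels needs $\Omega(NL\log L)$ bits.
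4. **Most of the saving survives collusion.** With an honest majority or oblivious transfer, exponent $\log(9/4)<1.17$ is attainable against semihonest coalitions.

The lower bounds hold on worst-case inputs, for any fixed confidence threshold and any small enough fixed support threshold. The protocols in item 2 run in polynomial time, but they save communication at the price of more local computation.

### 1.1 Private Rule Generation Overview

The sites could find every rule by sorting the numbers $Z.sup$ and $c\cdot X.sup$. The sorted order is short, but it compares unrelated itemsets and so discloses too much. The list of rules discloses the right amount, but it is long.

We use a third description. For each itemset, record how many valid rules have it as the antecedent, and how many have it as the union of their two sides. These $2L$ numbers are determined by the rules, and they also determine the rules.

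To compute them, the sites sort in secret and give a few helper sites short keys for each rank. From its keys alone, a helper condenses all comparisons involving one itemset into a short answer. A small secure computation then turns the answers into the $2L$ numbers. No message is sent for any individual rule.

## 2 Background and Related Work

Tassa [2] improved the secure union in the first stage of [1], but kept its confidence test for the second. Announcing comparisons whose outcomes follow from the final result is also a general design method. It gives very efficient protocols for the median [3] and for many optimization problems [4]. Section 5 shows that this method cannot lower the exponent of rule generation. The proof is a fooling set argument, in the spirit of Kushilevitz's bounds on the price of two-party privacy [5].

Generic secure computation costs communication proportional to circuit size. Fully homomorphic encryption [6] and homomorphic secret sharing [7] can avoid this under public-key assumptions. In particular, fully homomorphic encryption combined with our Lemma 3.1 would also give nearly linear communication. We know of no earlier protocol that lowers the exponent $\log3$ unconditionally or from one-way functions.

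Our keys come from work on distributed point functions (DPFs) [8], [9]. Information-theoretic DPFs with short keys appear in [10], [11], and a recent three-server construction has keys of quasi-polylogarithmic length [12]. A DPF compares a secret with a *public* point, whereas we must compare two secrets. Multiplying two three-server DPFs share by share would take nine helpers. We use four, by adapting the interpolation methods of matching vector private information retrieval [13], [14], [15]. Computational three-party DPFs that allow one multiplication are due to Bunn et al. [16] and Zyskind et al. [17], and our three-helper scheme is a version of theirs.

Two combinatorial ideas are also borrowed. That in-degrees determine an acyclic orientation is classical; see [18]. The covering in Section 4 extends a construction of Chistikov et al. [19] from the full Boolean cube to every family of frequent itemsets.

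### 2.1 Frequent Itemsets and Candidate Rules

Site $i$ holds a multiset $DB_i$ of transactions, and $DB$ is the union of these multisets. The number of transactions of $DB$ containing an itemset $X$ is $X.sup$. The thresholds $s$ and $c=c_1/c_2$ are fixed rationals in $(0,1)$.

Let $\mathcal L$ be the family of itemsets with $X.sup\ge s|DB|$, including the empty set, and let $L=|\mathcal L|$. We assume $L\ge2$. The family is closed under subsets, so its members have at most $\log L$ items.

A *candidate rule* is a pair $(X,Z)$ with $\emptyset\ne X\subsetneq Z\in\mathcal L$. It stands for $X\Rightarrow Z\setminus X$, and it is *valid* if $c_2\,Z.sup\ge c_1\,X.sup$. The following standard inequality, with $\gamma=2$, shows that the number $R$ of candidate rules is at most $L^{\log3}$.

**Lemma 2.1.** *If $\mathcal L$ is closed under subsets and $\gamma\ge1$, then $\sum_{Z\in\mathcal L}\gamma^{|Z|}\le |\mathcal L|^{\theta}$, where $\theta=\log(1+\gamma)$.*

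**Proof.** Use induction on the number of items, the case of no items being trivial. Suppose $a$ members avoid a given item and $b$ contain it, so that $b\le a$. After the item is deleted, both parts are closed under subsets. The sum is therefore at most $a^\theta+\gamma b^\theta$. The difference $(a+b)^\theta-a^\theta$ is nondecreasing in $a$ and equals $\gamma b^\theta$ at $a=b$. □

### 2.2 Secure Multiparty Computation

Sites are semihonest and communicate over private point-to-point channels. A protocol is *private* against a coalition if the coalition's view can be simulated from its inputs and the result. Privacy is *perfect* if the simulation is exact, and *computational* if no efficient test distinguishes it from the real view. In the computational case, input sizes are polynomial in $\lambda$.

We use two general results on $P$ parties evaluating a Boolean circuit of size $S$, possibly with a different output for each party.

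- There is a protocol with $O(SP^2\log P)$ bits that is perfectly private against fewer than $P/2$ parties [20].
- Given oblivious transfer, there is a protocol with $SP^2\,\mathrm{poly}(\lambda)$ bits that is computationally private against any coalition [21].

A circuit obtains a secret uniform field element by adding one uniform element from each party. By the composition theorem [22], privacy proofs may treat each circuit evaluation as a call to a trusted party. Circuits can sort $n$ records with $O(n\log^2n)$ comparators [23].

### 2.3 Point Functions and Matching Vectors

We write $[E]$ for 1 if $E$ holds and 0 otherwise. For $n\ge4$, let $\mathcal A$ be the set of binary strings of length at most $\lceil\log n\rceil$, so that $|\mathcal A|<4n$. Fix a prime $\ell\equiv1\pmod5$ with $n<\ell=O(n)$.

If one-way functions exist, there is a two-party DPF [8], [9]. Given $a\in\mathcal A$ and $\gamma\in\mathbb F_\ell$, it generates keys $k_0,k_1$ such that

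$$\mathrm{Eval}(k_0,x)-\mathrm{Eval}(k_1,x)=\gamma\,[x=a]\quad\text{for all }x\in\mathcal A.$$

Each key alone computationally hides $a$. Generation and evaluation take time $\mathrm{poly}(\lambda,\log n)$.

The unconditional protocol instead uses a form of the matching vectors of [24], [25]. The Appendix gives a proof.

**Lemma 2.2.** *For some $h=2^{O(\sqrt{\log n\log\log n})}$ there are vectors $\mathbf u_a\in\{0,1\}^h$, $\mathbf p_x\in\mathbb F_5^h$ and $\mathbf q_x\in\mathbb F_\ell^h$, for $a,x\in\mathcal A$, computable in time $\mathrm{poly}(h,\log n)$, with the following property. The inner products $\alpha(a,x)=\langle\mathbf u_a,\mathbf p_x\rangle\in\mathbb F_5$ and $\beta(a,x)=\langle\mathbf u_a,\mathbf q_x\rangle\in\mathbb F_\ell$ satisfy $\alpha(a,x)\in\{0,1\}$ and*

$$[\alpha(a,x)=0]\cdot\beta(a,x)=[a=x].\tag{1}$$

## 3 Secure Rule Generation

### 3.1 Problem Definition

The first stage has finished, so $\mathcal L$ is public. An upper bound $D$ on $|DB|$ is also public, and we put $m=\lceil\log(LD)\rceil$. Every site must learn the set of valid rules. No site may learn anything that does not follow from this set, the public data and its own database. As in [1], there are $N\ge3$ sites and they do not collude. Section 4 considers collusion.

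### 3.2 Method

We first reduce the result to $2L$ counts. We then show how helpers can count equalities between secrets with short answers, and finally assemble the protocol.

#### 3.2.1 A Short Equivalent of the Rule Set

Define a public graph $G$ on $n=2L$ vertices. Each $X\in\mathcal L$ has two vertices, with secret values

$$val(X^-)=2c_1\,X.sup,\qquad val(X^+)=2c_2\,X.sup+1.$$

Each candidate rule $(X,Z)$ is an edge between $X^-$ and $Z^+$. Adjacent values differ in parity, and the rule is valid exactly when $val(X^-)<val(Z^+)$.

The *score* of a vertex is the number of its neighbors that have a smaller value.

**Lemma 3.1.** *In any graph whose adjacent vertices have distinct values, the scores and the outcomes of the comparisons along the edges can be computed from each other in linear time.*

**Proof.** The comparisons give the scores by counting. Conversely, some vertex has score zero, since a vertex of least value does. Any vertex of score zero is smaller than all its neighbors. Record these outcomes, delete the vertex, and subtract one from each neighbor's score. The new numbers are the scores of the remaining graph, so the step can be repeated. □

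Publishing the scores therefore discloses the valid rules and nothing else.

Next we express scores through equalities. Rank the vertices from $0$ to $n-1$ by value, breaking ties by name, and write each rank with $\mu=\lceil\log n\rceil$ bits. For $1\le t\le\mu$, define two elements of $\mathcal A$:

- $a_{v,t}$ consists of the first $t$ bits of the rank of $v$.
- $b_{v,t}$ consists of the first $t-1$ bits followed by 0 if bit $t$ is 1. Otherwise it is the empty string.

The equality $a_{u,t}=b_{v,t}$ says that the two ranks first differ at bit $t$ and that $u$ has the smaller rank. Hence

$$score(v)=\sum_{t=1}^{\mu}\big|\{u\text{ adjacent to }v:\ a_{u,t}=b_{v,t}\}\big|.\tag{2}$$

#### 3.2.2 Counting Equalities between Secrets

A *counting scheme* for $P$ helpers has three algorithms.

- **Gen** maps $a\in\mathcal A$ to random keys $K_1(a),\dots,K_P(a)$. Each key alone hides $a$.
- **Ans** maps helper $j$'s keys for $a_1,\dots,a_r$ and $b$, where $r\le n$, to an answer. It is deterministic and runs in polynomial time.
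- **Rec** maps the $P$ answers to $|\{i:a_i=b\}|$. It must be correct for all keys that Gen can produce, so keys may be reused.

The *cost* $\kappa$ of a scheme is the total circuit size of Gen and Rec. It also bounds the lengths of keys and answers, however long the list is.

**Lemma 3.2.** *There is a counting scheme for four helpers with perfectly hiding keys and cost $2^{O(\sqrt{\log n\log\log n})}$.*

**Proof.** Let $\omega\in\mathbb F_\ell$ have order 5, and put $y_j=\omega^j$ for $j=1,\dots,4$. These points are distinct and nonzero.

*Keys.* Choose independent uniform vectors $\mathbf z\in\mathbb F_5^h$ and $\mathbf r\in\mathbb F_\ell^h$, and set

$$K_j(a)=\big(\mathbf z+j\,\mathbf u_a,\ \ \omega^{-\langle\mathbf z,\mathbf p_a\rangle}\mathbf u_a+y_j\mathbf r\big).$$

Each key is uniform on $\mathbb F_5^h\times\mathbb F_\ell^h$, whatever $a$ is.

*Evaluation.* For a key $K=(\mathbf e,\mathbf f)$ and $x\in\mathcal A$, define

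$$E(K,x)=\omega^{\langle\mathbf e,\mathbf p_x\rangle},\qquad A(K,x)=E(K,x)\,\langle\mathbf f,\mathbf q_x\rangle.$$

Then $E(K_j(a),x)$ is the value at $Y=y_j$ of $\omega^{\langle\mathbf z,\mathbf p_x\rangle}Y^{\alpha(a,x)}$. This polynomial has degree at most one and constant term $\omega^{\langle\mathbf z,\mathbf p_x\rangle}[\alpha(a,x)=0]$. Likewise, $A(K_j(a),x)$ is the value at $y_j$ of

$$\omega^{\langle\mathbf z,\mathbf p_x\rangle}\,Y^{\alpha(a,x)}\Big(\omega^{-\langle\mathbf z,\mathbf p_a\rangle}\beta(a,x)+Y\langle\mathbf r,\mathbf q_x\rangle\Big).$$

This polynomial has degree at most two. By (1), its constant term is $[a=x]$.

*Answers.* Multiplying two polynomials of the second kind would give degree four and require five helpers. We save one degree by postponing the inner product that belongs to $b$. Helper $j$ answers with the second component $\mathbf f_j$ of $K_j(b)$ and the vector

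$$\mathbf T_j=\sum_{x\in\mathcal A}\Big(\sum_{i=1}^rA(K_j(a_i),x)\Big)\,E(K_j(b),x)\ \mathbf q_x\ \in\ \mathbb F_\ell^h.$$

*Reconstruction.* The $\mathbf T_j$ are four values of a vector polynomial $\mathbf T$ of degree at most three. The $\mathbf f_j$ are values of a vector polynomial $\mathbf f$ of degree at most one. Let $\mathbf z'$ be the first random vector used for $b$, and let $\nu(x)=|\{i:a_i=x\}|$. Interpolation gives

$$\mathbf T(0)=\sum_x\nu(x)\,\omega^{\langle\mathbf z',\mathbf p_x\rangle}[\alpha(b,x)=0]\,\mathbf q_x,\qquad \mathbf f(0)=\omega^{-\langle\mathbf z',\mathbf p_b\rangle}\mathbf u_b.$$

By (1), only the term $x=b$ survives in $\langle\mathbf f(0),\mathbf T(0)\rangle$, and that term equals $\nu(b)$. Since $\nu(b)\le n<\ell$, this field element determines the count. Gen and Rec have size $\mathrm{poly}(h,\log n)$. □

**Lemma 3.3.** *If one-way functions exist, there is a counting scheme for three helpers with computationally hiding keys and cost $\mathrm{poly}(\lambda,\log n)$.*

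**Proof.** Generate independent DPF pairs $(k_0,k_1)$ and $(k'_0,k'_1)$ for the point $a$, with $\gamma=-1/2$ and $\gamma=-2/3$, respectively. Helpers 1, 2 and 3 receive $(k_1,k_1')$, $(k_0,k_1')$ and $(k_1,k_0')$. Each holds one key from each pair, so $a$ is hidden.

Let $A_j(a,x)$ be $j$ times the sum of helper $j$'s two evaluations at $x$. With $\eta=\mathrm{Eval}(k_1,x)+\mathrm{Eval}(k_1',x)$, the three values are

$$\eta,\qquad 2\eta-[x=a],\qquad 3\eta-2[x=a].$$

These are the values at $Y=1,2,3$ of $\eta Y+(1-Y)[x=a]$. Helper $j$ answers $\sum_x\sum_iA_j(a_i,x)A_j(b,x)$. The three answers lie on a polynomial of degree at most two whose constant term is $|\{i:a_i=b\}|$. □

#### 3.2.3 The Complete Protocol

> **Protocol 1: Generating all valid rules**
>
> **Require:** a counting scheme for $P\le N$ helpers, played by sites $1,\dots,P$.
>
> *Phase 1: Sharing.* Each site splits its $L$ local counts into two uniform additive shares modulo $2^m$. It sends one share to site 1 and the other to site 2. Each of these two sites adds up its shares.
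>
> *Phase 2: Key generation.* The helpers securely evaluate a circuit that recovers the global counts, ranks the vertices, and runs Gen independently on every $a_{v,t}$ and $b_{v,t}$. Helper $j$ receives only the $j$th keys.
>
> *Phase 3: Local work.* For every $v$ and $t$, each helper runs Ans on its keys for $b_{v,t}$ and for the $a_{u,t}$ with $u$ adjacent to $v$.
>
> *Phase 4: Reconstruction.* The helpers securely evaluate a circuit that applies Rec to the answers and outputs only the sums (2).
>
> *Phase 5: Decoding.* Site 1 sends the scores to all sites. Each site applies Lemma 3.1.

The edges of $G$ are used only in local computations, so their number does not affect the communication.

**Theorem 3.4.** *Protocol 1 always outputs the valid rules and runs in polynomial time. Against any single semihonest site:*

1. *For $N\ge4$, it is perfectly private and communicates*
$$O(NLm+Lm\log^2L)+L\cdot2^{O(\sqrt{\log L\log\log L})}\ \text{ bits.}$$
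2. *For $N\ge3$, if one-way functions exist, it is computationally private and communicates*
$$O(NLm+Lm\log^2L)+L\cdot\mathrm{poly}(\lambda,\log L)\ \text{ bits.}$$

**Proof.** Use Lemma 3.2 for part 1 and Lemma 3.3 for part 2. All counts are below $2^m$, so correctness follows from (2) and Lemma 3.1.

*Communication.* Phases 1 and 5 send $O(NLm)$ bits. To rank the vertices, the circuit sorts them by value, attaches their positions, and sorts them back by name. This takes $O(Lm\log^2L)$ gates. There are $2n\mu$ calls to Gen and $n\mu$ calls to Rec. The two circuits thus have total size $O(Lm\log^2L+\kappa L\log L)$. Since $P$ is 3 or 4, the protocol of [20] evaluates them privately against one site with $O(1)$ bits per gate.

*Privacy.* Treat the two circuits as trusted parties. In Phase 1, a site receives at most one share of each other site's counts, and these shares are independent and uniform. In Phase 2, a helper receives one key from each independent run of Gen. The simulator generates these keys for a fixed element of $\mathcal A$. The resulting distribution is identical to the real one in part 1, and indistinguishable from it by a hybrid argument in part 2. Phase 3 has no messages. Phases 4 and 5 deliver only the scores, which the simulator computes from the valid rules. □

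Phases 2 to 5 use no special property of $G$. Thus, for *any* public graph on $n$ vertices, four noncolluding semihonest parties that share distinct $O(\log n)$-bit vertex values can reveal exactly the comparisons along its edges, with perfect privacy and $n^{1+o(1)}$ bits.

## 4 Security against Collusion

Two colluding helpers can recover the secrets behind their keys. To resist coalitions, we give a small ordinary circuit whose output is equivalent to the rule set.

A *block* is a complete bipartite subgraph of $G$, and its *weight* is its number of vertices. Within a block, scores can be found by sorting. We therefore cover $G$ with blocks of small total weight, choosing middle sets as in [19].

**Theorem 4.1.** *For every $\mathcal L$ and $N\ge2$, there is a circuit of size*

$$S=O\big(NLm+L^{\log(9/4)}\,m\log^6L\big)$$

*on the local counts whose output determines the valid rules and is determined by them. It can be constructed in expected polynomial time. Hence semihonest sites can generate the rules with $O(SN^2\log N)$ bits and perfect privacy against fewer than $N/2$ sites. Given oblivious transfer, they can do so with $SN^2\,\mathrm{poly}(\lambda)$ bits and computational privacy against any coalition.*

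**Proof.** Assume there is a candidate rule, so that $L\ge4$. For each pair of sizes $1\le i<j\le\log L$, put

$$g=j-i,\qquad k=i+\lfloor g/2\rfloor,\qquad C=\binom g{\lfloor g/2\rfloor}\ge\frac{2^g}{g+1}.$$

Select each $k$-itemset $M\in\mathcal L$ independently with probability $p=\min\{1,3\ln L/C\}$. The block of $M$ joins all $X^-$ with $X\subseteq M$ and $|X|=i$ to all $Z^+$ with $M\subseteq Z\in\mathcal L$ and $|Z|=j$.

A candidate rule of sizes $(i,j)$ has $C$ middle sets, all of them in $\mathcal L$. It is left uncovered with probability at most $L^{-3}$. As $R\le L^2$, all rules are covered with probability at least $3/4$.

Let $L_t$ be the number of $t$-itemsets in $\mathcal L$. The expected weight for the pair $(i,j)$ is

$$p\Big(L_k\binom k{\lfloor g/2\rfloor}+L_j\binom j{\lceil g/2\rceil}\Big).$$

The binomial theorem gives $\binom tr\le4^r(5/4)^t$, and $4^{\lceil g/2\rceil}\le2^{g+1}$. By Lemma 2.1 with $\gamma=5/4$, the expectation is $O(L^{\log(9/4)}\log^2L)$. Sum over $(i,j)$ and apply Markov's inequality. With probability at least $1/4$, we obtain a cover of weight $O(L^{\log(9/4)}\log^4L)$. One site repeats the experiment until it succeeds and announces the cover, which depends only on public data.

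The circuit first adds the local counts. For each block, it sorts the vertices by value, counts for each vertex the earlier vertices from the opposite side, and sorts back by name. It outputs these counts, which are the scores within the block. By Lemma 3.1, they are equivalent to the outcomes of the block's rules. A block of weight $w$ takes $O(wm\log^2L)$ gates. The protocols now follow from Section 2.2. □

## 5 Difficulties with Announced Threshold Tests

Could better pruning, or a better choice of tests, give a similar saving within the method of [1]? We show that it cannot.

An *open-test protocol* proceeds in steps. At each step, public coins and the earlier outcomes determine real functions $\varphi_1,\dots,\varphi_N$. A trusted party then tells every site whether

$$\varphi_1(DB_1)+\dots+\varphi_N(DB_N)\ge0.$$

There is no other communication, and the sites use no private coins. Coins used internally to implement the trusted party are not restricted.

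The functions are arbitrary. The model thus includes the support and confidence tests of [1], under any adaptive pruning strategy. It also includes asking whether any site supports an itemset, or having one site announce any bit about its data.

The protocol has *error* $\varepsilon$ if two conditions hold. First, each site's output is wrong with probability at most $\varepsilon$. Second, if two inputs give the same result and agree on a site's database, that site's two views are within statistical distance $\varepsilon$.

Without the second condition, $O(L\log L)$ tests suffice. Comparing two vertex values of $G$ is an open test, so the sites can run merge sort.

For the lower bound, we need databases in which many rules lie exactly on the confidence threshold, while individual support counts can still be moved freely. Let $r$ be the least positive integer with $(4/5)^r<c$, and put $s_0(c)=c\,2^{-r}$. For example, $s_0(0.9)=0.45$.

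Take $d$ items, where $6\mid d$, and let $k\in\{d/6,d/3\}$. Call a pair $X\subset Z$ *critical* if $|X|=k$ and $|Z|=2k$. A *weighting* assigns an integer in $\{0,\dots,H\}$ to each itemset of size $k$ or $2k$.

**Lemma 5.1.** *Let $s\le s_0(c)$, let $d$ be sufficiently large, and let $H\ge1$. There are databases $DB(w)$, one for each weighting $w$, and a database $DB^*$ with the following properties. If sites 1, 2 and 3 hold $DB(w)$, $DB(w')$ and $DB^*$, and all other sites hold nothing, then:*

1. *$\mathcal L$ consists of the itemsets of size at most $2k$.*
2. *A critical rule $(X,Z)$ is valid exactly when $w(Z)+w'(Z)\ge w(X)+w'(X)$.*
3. *The validity of every other candidate rule is independent of $w$ and $w'$.*
4. *$|DB|$ is independent of $w$ and $w'$ and is at most $H\,2^{O(d)}$.*

**Proof.** *Sites 1 and 2.* Put $U=c_2H2^d$ and $B=(c_2-c_1)U$. Let $\delta_w(X)$ be $c_2w(X)$ if $|X|=k$, $c_1w(X)$ if $|X|=2k$, and zero otherwise. In $DB(w)$, each set $T$ of items occurs as a transaction

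$$B+\sum_{X\supseteq T}(-1)^{|X\setminus T|}\delta_w(X)$$

times. This number is nonnegative, because the sum has absolute value at most $U$. By Möbius inversion, the support count of $X$ in $DB(w)$ is $B2^{d-|X|}+\delta_w(X)$.

*Site 3.* The database $DB^*$ has $B2^d$ copies of each transaction that omits exactly $r$ items. It also has $b$ transactions containing every item and $z$ empty transactions, where $b$ and $z$ are chosen below. Define

$$F_0(t)=B2^d\Big(\binom{d-t}r+2^{1-t}\Big),\qquad F(t)=F_0(t)+b.$$

With $\delta=\delta_w+\delta_{w'}$, every nonempty $X$ has $X.sup=F(|X|)+\delta(X)$, and $|DB|=F(0)+z$. The function $F$ is strictly decreasing on $\{0,\dots,d\}$. Take

$$b=\frac{c_1F_0(k)-c_2F_0(2k)}{c_2-c_1},\qquad\text{so that}\qquad F(2k)=cF(k).$$

As $d$ grows, $F_0(2k)/F_0(k)$ tends to $(4/5)^r$ or $(1/2)^r$. Both are less than $c$, so $b\ge0$. Every $F_0(t)$ is a multiple of $B$, so $b$ and every $F(t)$ are multiples of $U$.

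*Frequent itemsets.* The ratio $F_0(k)/F_0(0)$ tends to $(5/6)^r$ or $(2/3)^r$. Hence $F(k)/F(0)\ge2^{-r}$ for large $d$, which gives $F(2k)\ge sF(0)$. Let $z\ge0$ be the largest integer with $s(F(0)+z)\le F(2k)$. Then

$$F(2k+1)\le F(2k)-1<s|DB|\le F(2k).$$

Since $\delta$ is nonnegative and vanishes above size $2k$, item 1 follows. So does item 4.

*Rules.* A candidate rule is valid exactly when

$$\big(c_2F(|Z|)-c_1F(|X|)\big)+\big(c_2\delta(Z)-c_1\delta(X)\big)\ge0.$$

For a critical rule the first bracket is zero, which gives item 2.

Now take any other candidate rule. If the first bracket is nonzero, its absolute value is at least $U$. The second bracket has absolute value at most $2c_2^2H<U$, so it cannot change the sign. If the first bracket is zero, then $|X|\ne k$, since $|X|=k$ would force $|Z|=2k$. Also $|X|<2k$. Thus $\delta(X)=0$, and the rule is always valid. This proves item 3. □

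**Theorem 5.2.** *Fix $c$ and $s\le s_0(c)$, and let $N\ge3$. For infinitely many $L$, there are a family $\mathcal L$ of size $L$ and a bound $D=L^{O(1)}$ for which every open-test protocol with error at most $L^{-2}$ makes $\Omega(L^{\log3}/\log L)$ tests in the worst case.*

**Proof.** Apply Lemma 5.1 with $k=d/3$ and $H=3$. Then $2^{d-1}\le L\le2^d$, and the number of critical rules is

$$W=\frac{d!}{((d/3)!)^3}=\Theta(3^d/d)=\Theta(L^{\log3}/\log L).$$

*The inputs.* For a critical rule $e=(X_e,Z_e)$, define a weighting $w_e$. It gives weight 2 to $X_e$ and 0 to the other $k$-itemsets. It gives weight 1 to $Z_e$ and 3 to the other $2k$-itemsets. The difference $w_e(Z)-w_e(X)$ is $-1$ on $e$ and at least 1 on every other critical rule.

Let $I(e,f)$ be the input with weightings $w_e$ and $w_f$. If $e\ne f$, every critical rule is valid, so all these inputs have the same result. On $I(e,e)$, the rule $e$ is invalid.

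*Consequences of small error.* Fix one input $I_0$ with $e\ne f$. For given public coins, call an input *deviant* if its sequence of outcomes differs from that of $I_0$. Site 3 can recognize deviance from its view, and $I_0$ is never deviant. By privacy, each $I(e,f)$ with $e\ne f$ is deviant with probability at most $\varepsilon$.

If $I(e,e)$ is not deviant, site 3 gives the same output on it as on $I_0$, and one of the two outputs is wrong. So $I(e,e)$ is deviant with probability at least $1-2\varepsilon$.

*Counting tests.* Suppose the protocol makes at most $q$ tests, and fix the coins. Let $g$ of the inputs $I(e,e)$ be deviant. Assign each such $e$ to the first test in the run of $I_0$ on which $I(e,e)$ has the opposite outcome.

Suppose $e\ne f$ are assigned to the same test, and let $\Phi(e,f)$ be that test's sum on $I(e,f)$. The sum is additive over the sites, so

$$\Phi(e,f)+\Phi(f,e)=\Phi(e,e)+\Phi(f,f).$$

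The two terms on the right are both negative or both nonnegative. At least one term on the left is therefore of the same kind, so $I(e,f)$ or $I(f,e)$ is deviant.

By convexity, at least $(g^2/q-g)/2$ unordered pairs are assigned to a common test. Take expectations, using $\mathbb E[g^2]\ge(1-2\varepsilon)^2W^2$ and $g\le W$:

$$\varepsilon W^2\ge\frac12\Big(\frac{(1-2\varepsilon)^2W^2}q-W\Big),\qquad\text{so}\qquad q\ge\frac{(1-2\varepsilon)^2\,W}{1+2\varepsilon W}.$$

Since $\varepsilon\le L^{-2}\le1/W$, we obtain $q=\Omega(W)$. □

If the tests can be chosen and evaluated in polynomial time, deviance can be recognized in polynomial time. The bound then also holds for computational privacy with distinguishing advantage at most $L^{-2}$.

Testing every rule, as in [1], is thus optimal within a factor $O(\log L)$ in this model. The restriction to open tests is essential, as Theorems 3.4 and 4.1 show.

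## 6 Communication and Computation Costs

The same databases show that the communication of Protocol 1 is nearly optimal among all protocols. We use the usual convention that a site's output is determined by its input, its public and private coins, and the string of bits it receives.

**Theorem 6.1.** *Fix $c$ and $s\le s_0(c)$, and let $N\ge3$. For infinitely many $L$, there are a family $\mathcal L$ of size $L$ and a bound $D=L^{O(1)}$ with the following property. Every point-to-point protocol, private or not, in which each site outputs the valid rules with probability at least $2/3$ sends $\Omega(NL\log L)$ bits in expectation on some input.*

**Proof.** Apply Lemma 5.1 with $k=d/6$, $H=2^d$ and $w'=0$. Fix distinct weights for the $k$-itemsets. Give each $2k$-itemset $Z$ the weight of one of its $\binom{2k}k$ subsets of size $k$. The number of valid critical rules $(X,Z)$ identifies that subset. Different choices therefore give different results.

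Below size $d/3$, each binomial coefficient is at most half the next, so $L\le2\binom d{d/3}$. The number $K$ of choices thus satisfies

$$\log K=\binom d{d/3}\log\binom{2k}k\ge\frac L2\cdot\frac d6\ge\frac{L\log L}{12}.$$

Draw one of these inputs uniformly. Every site other than site 1 has a fixed database. For fixed coins, such a site has at most $K/4$ possible outputs on received strings shorter than $\log K-3$. It therefore receives at least $\log K-3$ bits with probability at least $2/3-1/4$. Summing over these $N-1$ sites proves the theorem. □

Table 1 collects the bounds. By Theorems 3.4 and 6.1, when $N\ge2^{C\sqrt{\log L\log\log L}}$ for a suitable constant $C$, the worst-case communication for semihonest, noncolluding sites and polynomial-size databases is $\Theta(NL\log L)$. In that range, perfect privacy costs only a constant factor.

**TABLE 1.** Worst-case cost of rule generation for $D=L^{O(1)}$ and semihonest sites. The lower bounds assume $N\ge3$ and $s\le s_0(c)$.

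| Setting | Cost |
|---|---|
| One test per rule [1] | at most $L^{\log3}$ tests |
| Any open-test protocol with error at most $L^{-2}$ | $\Omega(L^{\log3}/\log L)$ tests |
| Collusion, honest majority | $L^{1.17}\,\mathrm{poly}(N)$ bits |
| Any collusion, oblivious transfer | $L^{1.17}\,\mathrm{poly}(N,\lambda)$ bits |
| No collusion, $N\ge3$, one-way functions | $O(NL\log L)+L\,\mathrm{poly}(\lambda,\log L)$ bits |
| No collusion, $N\ge4$, perfect privacy | $O(NL\log L)+L^{1+o(1)}$ bits |
| Any point-to-point protocol | $\Omega(NL\log L)$ bits |

### 6.1 Local Computation and Further Discussion

The saving comes from long frequent itemsets. If every frequent itemset has at most $k$ items, then $R\le2^kL$, and for small $k$ it is simpler to test each rule.

With four helpers, Phase 3 takes time $(R+L)\,L^{1+o(1)}$, because each edge contributes to a sum at every point of $\mathcal A$. This exceeds the local work of [1]. The protocol of Section 4 has no such phase: it uses only addition and sorting networks, and then decodes the rules in the clear. We have not implemented either protocol, and our claims are asymptotic.

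## 7 Conclusions and Further Work

Hiding support counts makes rule generation a substantial part of private mining. For protocols built from publicly chosen, announced threshold tests with small error, privacy raises the worst-case exponent from 1 to $\log3$. For general protocols among four or more semihonest, noncolluding sites, the exponent remains 1.

Two cases are left open. For three sites without computational assumptions, and for larger honest-majority coalitions, we know only that the exponent lies between 1 and $\log(9/4)$. It would also be useful to reach nearly linear communication with local work close to the time needed to list the rules.

## Appendix: Construction of the Matching Vectors

**Proof of Lemma 2.2.** Let $\sigma$ be the least integer with $\sigma^\sigma\ge4n$. Then $\sigma\le n<\ell$ and $\sigma=O(\log n/\log\log n)$. Encode the elements of $\mathcal A$ as distinct words of length $\sigma$ over $\sigma$ letters. Let $\Delta=\Delta(a,x)$ be the Hamming distance between two words, and let $Q$ be the least power of 5 with $Q\ge\sqrt\sigma$. Define

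$$\alpha(a,x)=\sum_{t=1}^{Q-1}(-1)^{t+1}\binom\Delta t\in\mathbb F_5,\qquad \beta(a,x)=\prod_{t=1}^{\lfloor\sigma/Q\rfloor}\Big(1-\frac\Delta{tQ}\Big)\in\mathbb F_\ell.$$

Since $(1+Y)^Q=1+Y^Q$ over $\mathbb F_5$, we have $\binom\Delta t\equiv\binom{\Delta\bmod Q}t\pmod 5$ for $t<Q$. By the binomial theorem, $\alpha$ is 0 if $Q$ divides $\Delta$ and 1 otherwise. If $\Delta=0$, then $\beta=1$. If $\Delta$ is a positive multiple of $Q$, then $\beta=0$. This proves (1).

The number $\binom\Delta t$ is the sum, over all sets of $t$ positions, of the product of the indicators $[a_i\ne x_i]$ at those positions. The function $\beta$ has degree at most $\sqrt\sigma$ in the same indicators. For fixed $x$, both $\alpha$ and $\beta$ are therefore sums of terms that each depend on at most $5\sqrt\sigma$ positions of $a$.

Index coordinates by the assignments of letters to at most $5\sqrt\sigma$ positions. Their number is

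$$h\le(\sigma^2+1)^{5\sqrt\sigma}=2^{O(\sqrt{\log n\log\log n})}.$$

Let $\mathbf u_a$ indicate the assignments with which $a$ agrees. Then $\alpha(a,x)$ and $\beta(a,x)$ are linear in $\mathbf u_a$, and we take $\mathbf p_x$ and $\mathbf q_x$ to be their coefficient vectors. Expanding the two formulas computes these vectors in time $\mathrm{poly}(h,\log n)$. □
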